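# One Labeling Scheme for Every Uncertainty Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order calibration gives provable meaning to aleatoric and epistemic uncertainty, provided that instances can be labeled several times. How a budget should be divided between new instances and repeated labels has been understood only for particular tasks. We show that one rule is nearly optimal for all of them: draw instances at random and give the $i$-th instance $\lfloor M/i\rfloor$ labels.

Take any label space of size $\ell$ and any notion of calibration error defined by a family of test functions. Suppose that a fully adaptive active learner achieves worst-case error $\epsilon$ with $B$ labels. Then, for every $\gamma>0$, this fixed *harmonic design* achieves error $O_\gamma(\epsilon)$ with $O_\gamma(B^{1+\gamma}\log^\gamma \ell)$ labels. The constants do not depend on the task. Conversely, any design with such a guarantee must essentially contain the harmonic one.

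For a single entropy function we also determine the label complexity. Up to logarithmic factors and a constant factor in $\epsilon$, it is $\sup_{\delta\ge\epsilon}(\delta/\epsilon)^2n(\delta)$, where $n(\delta)$ is the number of samples needed to estimate the entropy of one distribution to accuracy $\delta$.

## 1 Introduction

Ahdritz, Gollakota, Gopalan, Peale and Wieder [AGG+24] introduced higher-order calibration to separate the noise in the data from the ignorance of a model. A higher-order predictor outputs a mixture of label distributions on each cell of a partition. It is calibrated if this mixture matches the distribution of the true conditional label distributions in that cell. Single labels cannot identify the mixture, so their algorithms use *$k$-snapshots*, in which every instance has $k$ independent labels. They leave open how to trade labels per instance against the number of instances. They also ask about the dependence on the label space, and about active learning.

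Consider a hospital that can pay for $B$ readings of its scans. It could order two readings of many scans, or a hundred readings of a few. It could also adapt, by ordering more readings when the first ones disagree, or by seeking out the kinds of scans that have proved contentious. The best plan seems to depend on the goal. Two readings per scan suffice for the Brier entropy, while no fixed number suffices for the Shannon entropy. Moreover, the dataset will later be used for goals that the hospital did not anticipate. This raises the following question.

> *Is there one way of collecting labels that is nearly optimal for every notion of higher-order calibration, even against adaptive strategies tailored to that notion?*

We show that there is. Our contributions are these.

1. **A universal design.** One passive, non-adaptive design matches the best adaptive active learner for every family of tests, up to subpolynomial losses (Theorem 3.1). In the worst case, neither adaptive relabeling nor active selection improves the exponent of the label complexity.
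2. **Necessity of its shape.** Any design that is nearly optimal for all concave entropies must give more than $k$ labels to roughly $B/k$ instances, for every $k$ (Theorem 3.7).
3. **The label complexity of every entropy.** For a single entropy function we give a formula, tight up to logarithmic factors, for the cost of estimating average aleatoric uncertainty (Theorem 4.1).

### 1.1 Technical overview

**Definition 1.1 (Harmonic design).** The *harmonic design of order $M$* draws $M$ independent instances and collects $\lfloor M/i\rfloor$ labels for the $i$-th. It uses at most $M(1+\ln M)$ labels.

**Theorem 1.2 (Main result; informal).** *Fix $\gamma>0$. For any partition, any label space of size $\ell$ and any family of tests, if some adaptive learner has worst-case error $\epsilon$ with $B$ labels, then a harmonic design with $O_\gamma(B^{1+\gamma}\log^\gamma\ell)$ labels admits an estimator with worst-case error $O_\gamma(\epsilon)$.*

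The harmonic design of order $M$ contains every passive design with at most $M$ labels, since the $i$-th largest snapshot in such a design has size at most $M/i$. The difficulty is adaptivity. An adaptive learner can find a rare group of informative instances and spend its whole budget there, and passive data cannot simulate this (Remark 3.8).

Our proof instead gives the passive learner the transcript of the adaptive learner as *advice*, and then removes the advice in rounds. Suppose the advice currently carries $D$ nats of information about the truth. A round has two steps.

- **Pinning.** After about $B'$ new passive labels, the posterior mean given the advice and the posterior mean without it produce similar snapshots. Their divergence is about $D/B'$ per label.
- **Compression.** A mixture whose snapshots are within divergence $\lambda$ per label of a known reference can be described, up to small error, in about $\lambda B$ nats. This is where we use the adaptive learner's guarantee on *all* distributions.

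Together these steps replace $D$ by about $DB/B'$. With $B'\approx B^{1+\gamma}$, a constant number of rounds makes the advice negligible.

### 1.2 Related work

**Snapshots of a fixed size.** Second-order calibration is due to [JTDM24], and the general hierarchy to [AGG+24]. Later work studies rates for second-order calibration [CRGF26] and applications to routing [PDG+26]. Learning mixtures from snapshots of a common size is studied in [LRSS15, TKV17, VKVK19].

**Allocating a total budget.** The closest results concern specific targets. Liu [Liu27] shows that a distribution of scalar means can be learned in Wasserstein distance at rate $B^{-1/3}$ by a fixed design. Adaptivity does not improve this rate, and equal snapshot sizes achieve only $(B\log B)^{-1/4}$. That paper also treats vector observations. Lee and Valiant [LV21] find a logarithmic adaptivity gap for estimating a small fraction of positive coins. Nguyen [Ngu27], building on preprints of Dewasurendra, finds doubly logarithmic gaps for certain convex penalties of a scalar mean. These results are sharper than ours on their own problems. To our knowledge, no earlier result covers arbitrary tests or arbitrary entropies uniformly over label spaces.

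**When adaptivity helps.** Polynomial gaps do occur nearby. Examples are the median of a smooth population of bandit arms [WBH+22] and randomized approximation of linear operators [KNW23]. The latter shows that linearity of the target does not by itself explain our theorem.

**Borrowed tools.** We use multilevel Monte Carlo [Gil08], the pinning argument of [Mon08, RT12], and the direct-sum device of hiding one real input among simulated ones [BJKS04, LV21]. Spending equal effort at every scale is known in property testing as Levin's work investment strategy [Gol14]. Treating a transcript as a short description is inspired by sample compression [LW86]. The formula in Theorem 4.1 parallels the tradeoff between cost and squared bias in query complexity [BB20].

## 2 Formal setup and notation

**Notation.** The label space $\mathcal Y$ has size $\ell\ge2$, and $\Delta\mathcal Y$ is its simplex. Let $\mathcal V$ be a finite set of *cells*, such as the level sets of a predictor or any finite description of the features. None of our bounds depends on $|\mathcal V|$. The letters $c,C$ denote positive absolute constants whose values may change.

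An *instance* is a pair $z=(v,p)\in\mathcal V\times\Delta\mathcal Y$, where the cell $v$ is visible and the label distribution $p$ is hidden. In the notation of [AGG+24], $z=([x],f^*(x))$. A *population* $\pi$ is any distribution over instances, and $\pi(\cdot\mid v)$ is the Bayes mixture of cell $v$.

Each instance has a *tape* of i.i.d. labels $y_1,y_2,\ldots\sim p$. Its *record of depth $k$* is $s^k=(v,y_1,\dots,y_k)$. For a population $\mu$ we write:

- $P_\mu$ for the joint law of $z\sim\mu$ and its tape;
- $\mu^k$ for the law of $s^k$, and $\mu(s)$ for the probability of a record $s$;
- $\mu_s$ for the posterior law of $z$ given $s$, with $\mu_s=0$ if $\mu(s)=0$.

**Calibration error.** A *test family* $\mathcal G$ is a countable, uniformly bounded set of Borel functions on $\mathcal V\times\Delta\mathcal Y$. For continuous tests, countability is no restriction. We identify a signed measure $\xi$ with the vector $(\int G\,d\xi)_{G\in\mathcal G}$ and set
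$$\|\xi\|=\sup_{G\in\mathcal G}\Big|\int G\,d\xi\Big|.$$
The error of an estimate $\hat\pi$ is $\|\hat\pi-\pi\|$. Different families give different tasks.

- The tests that are 1-Lipschitz in $p$ give the Wasserstein higher-order calibration error of [AGG+24], averaged over cells.
- A single entropy $G(p)$ gives the error in average aleatoric uncertainty. A class of entropies gives the worst such error over the corresponding proper losses.
- Products $g(v)G(p)$ give multi-group versions of these notions.

We allow $\hat\pi$ to be any vector. Replacing it by a nearly closest population with the correct cell marginal at most doubles the error, up to arbitrarily small slack. This yields a higher-order predictor $v\mapsto\hat\pi(\cdot\mid v)$.

**Learning setup.** Unlabeled data is free, which we model by telling every learner the marginal of $\pi$ on $\mathcal V$. The per-cell problem of [AGG+24] is the case $|\mathcal V|=1$, where this reveals nothing.

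An *adaptive learner with budget $B$* may draw instances from $\pi(\cdot\mid v)$ for cells $v$ of its choice. It may request the next label of any instance it has drawn, up to $B$ labels in total. Its choices may be randomized and may depend on everything it has seen.

A *passive design* is a fixed list $(k_i)$. It reveals records of depths $k_i$ of independent instances drawn from $\pi$.

Let $\rho_{\rm ad}(B)$ be the infimum of $\sup_\pi\mathbb E\|\hat\pi-\pi\|$ over adaptive learners with budget $B$. Let $\rho_{\rm harm}(M)$ be the same infimum over estimators that use the harmonic design of order $M$. Both suprema range over all populations. An adaptive learner can implement any passive design within its budget.

## 3 Universal optimality of the harmonic design

**Theorem 3.1 (Universality).** *There is an absolute constant $C$ such that for all $\mathcal V,\mathcal Y,\mathcal G$ and all integers $B,L\ge1$,*
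$$\rho_{\rm harm}(M)\le C\,9^L\rho_{\rm ad}(B)\qquad\text{whenever}\qquad M\ge CL^5\,B\,(B\log_2\ell)^{5/L}.$$

Let $B_{\rm ad}(\epsilon)\ge1$ be the least adaptive budget that achieves error $\epsilon$. Let $B_{\rm harm}(\epsilon)$ be the least total number of labels in a harmonic design that does so. Taking $L=\lceil10/\gamma\rceil$ gives the following.

**Corollary 3.2.** *For each $\gamma>0$ there is a constant $C_\gamma$, depending on nothing else, such that*
$$B_{\rm harm}(C_\gamma\epsilon)\le C_\gamma\,B_{\rm ad}(\epsilon)^{1+\gamma}(\log_2\ell)^\gamma .$$

Alternatively, taking $L$ of order $\sqrt{\log(2B\log_2\ell)}$ bounds the losses in both error and labels by $\exp\big(O(\sqrt{\log(2B\log_2\ell)})\big)$.

For Sections 3.1–3.3, fix $\epsilon>\rho_{\rm ad}(B)$ and an adaptive learner $A$ with budget $B$ and error at most $\epsilon$ on every population. Set
$$r=\big\lceil(2B\log_2\ell)^{1/L}\big\rceil\ge2,\qquad K=\text{the least power of two that is at least }2Lr^2B.$$

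Since the cell marginal is known, we may subtract $G(v,p_0)$ from each test $G(v,p)$, for a fixed $p_0$, without changing either risk. After this normalization,
$$\|\delta_z\|\le 8B\epsilon\quad\text{for every instance }z.\tag{3.1}$$
To see this, let $z=(v,p)$, $z_0=(v,p_0)$ and $\eta=1/(2B)$. At most $B$ instances are ever labeled. So the runs of $A$ on $\delta_{z_0}$ and on $(1-\eta)\delta_{z_0}+\eta\delta_z$ can be coupled to agree with probability at least $1/2$. Hence $2\epsilon\ge\eta\|\delta_z\|/2$.

The proofs of the lemmas and the proposition below are in Appendix A.

### 3.1 What an adaptive learner certifies

The learner can be run on a fraction of its budget, at a proportional cost in error.

**Lemma 3.3 (Dilution).** *Let $S$ be a random list of instances with bounded length and known law, and let $J\ge1$ be an integer. There is a randomized procedure that sees the cells of the members of $S$, requests their labels, and estimates $\sum_{z\in S}\delta_z$ with expected error at most $J\epsilon\,\mathbb E|S|$. It always requests at most $B$ labels, and it requests at most $B/J$ in expectation.*

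For a distribution $P$ and a bounded vector-valued function $w$, define
$$R_N(P,w)=\mathbb E\Big\|\frac1N\sum_{i=1}^N\sigma_iw(\xi_i)\Big\|,$$
where the $\xi_i\sim P$ and the uniform signs $\sigma_i$ are all independent. The next lemma says that replacing an instance by its posterior leaves residuals that average out. The posterior may even come from the wrong population, as long as the record does not favor the true one.

**Lemma 3.4 (Posterior residuals).** *Let $k\ge0$ and $N\ge rB/(k+1)$ be integers, and let $s$ denote the record of depth $Lk$. For all populations $\mu,\nu$:*

1. $R_N(P_\mu,\ \delta_z-\mu_s)\le40L\epsilon$.
2. $R_N\big(P_\mu,\ \mathbf 1[\mu(s)\le2\nu(s)]\,(\delta_z-\nu_s)\big)\le240L\epsilon$.

### 3.2 Compressing a population

A bound on the divergence at every fixed depth does not directly bound the information that an adaptive learner collects. We therefore give each instance a *price per label* that is valid for every stopping rule. This is in the spirit of a Gittins index.

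**Lemma 3.5 (Price of information).** *Let $\mu,\nu$ be populations with $\kappa_k=\mathrm{KL}(\mu^k\|\nu^k)<\infty$ for $k\le2K$. Let $\Lambda(s)=\ln(\mu(s)/\nu(s))$, with $\Lambda(s)=-\infty$ if $\mu(s)=0$, and let $u\ge0$. There is a nonnegative function $\iota$ on instances such that, for every $z$ and every stopping time $1\le\tau\le K$ of its tape,*
$$\mathbb E_z\big(\Lambda(s^\tau)-u\big)^+\le\iota(z)\,\mathbb E_z\tau,$$
*and*
$$\mathbb E_{z\sim\mu}\,\iota(z)\le16\sum_{k\in\{1,2,4,\dots,2K\}}\Big(\frac{\kappa_k}k+e^{-u}\Big).$$

Expensive instances are rare, so by Lemma 3.3 they can be handled with a small budget. This leads to the main technical step.

**Proposition 3.6 (Compression).** *Let $(\mu,\nu)$ be a random pair of populations with the same fixed cell marginal, and let $\lambda>0$. Suppose that $\mathbb E\,\mathrm{KL}(\mu^k\|\nu^k)\le\lambda k$ for all $k\le2K$. Then there is a message $W$, generated from $(\mu,\nu)$ with independent randomness, and an estimate $\hat\mu$ computed from $(W,\nu)$, such that*
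$$\mathbb E\|\hat\mu-\mu\|\le CL^2\epsilon,\qquad I(\mu;W\mid\nu)\le C\lambda L^2r^2B\,\ln(K+1/\lambda).$$

### 3.3 Removing the advice

*Proof of Theorem 3.1.* Fix a cell marginal. By (3.1), we may clip all estimates to $[-8B\epsilon,8B\epsilon]^{\mathcal G}$. A passive design has finitely many outcomes, so its clipped estimators form a convex set that is compact in the product topology. The risk is convex and lower semicontinuous on this set. By the minimax theorem (Appendix A.1), it suffices to bound the Bayes risk for every finitely supported prior on $\pi$, using a design that does not depend on the prior. Randomized estimators are allowed, because averaging out the randomness does not increase the risk.

Fix such a prior. A *$(\delta,D)$-state* consists of passive data $Z$, which may include independent randomness, and a random variable $\theta$, called the advice. We require that $I(\theta;\pi\mid Z)\le D$, and that some function of $(\theta,Z)$ estimates $\pi$ with expected error at most $\delta$.

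**Start.** Let $Z$ be empty, and let $\theta$ consist of the coins and the labels of a run of $A$. Given the coins, there are at most $\ell^B$ transcripts. Since $B\ln\ell\le r^L$, this is an $(\epsilon,r^L)$-state.

**One round.** Let $B'=C'L^3r^4B$, for a large absolute constant $C'$. We turn a $(\delta,D)$-state with $D\ge r^{-2L}$ into a $(2\delta+CL^2\epsilon,\ D/r)$-state.

For each $k\in\{1,2,4,\dots,2K\}$, collect $n_k=\lceil B'/k\rceil$ fresh records of depth $k$. Keep the first $t_k$ of them, where the $t_k$ are independent and uniform on $\{0,\dots,n_k-1\}$. Let $Z'$ consist of $Z$, the numbers $t_k$ and the kept records. Define
$$\mu=\mathbb E[\pi\mid\theta,Z'],\qquad\nu=\mathbb E[\pi\mid Z'].$$

A further fresh record $s$ of depth $k$ has law $\mu^k$ given $(\theta,Z')$, and law $\nu^k$ given $Z'$. Let $Z^{-k}$ be $Z'$ with $t_k$ and the new depth-$k$ records removed. Averaging over $t_k$ and applying the chain rule,
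$$\mathbb E\,\mathrm{KL}(\mu^k\|\nu^k)=I(\theta;s\mid Z')=\frac{I(\theta;\text{ all }n_k\text{ new records of depth }k\mid Z^{-k})}{n_k}\le\frac D{n_k}.$$
The inequality holds because the new data is independent of $(\theta,Z)$ given $\pi$. Given $Z$, all of it together therefore has information at most $I(\theta;\pi\mid Z)$ about $\theta$.

Divergence is nondecreasing in the depth, so Proposition 3.6 applies with $\lambda=2D/B'$. Take its message $W$ as the new advice.

By Fact (F1) of Appendix A.1, $\mathbb E\|\pi-\mu\|\le2\delta$. The estimate $\hat\mu$ is a function of $(W,Z')$, and its error for $\pi$ is at most $2\delta+CL^2\epsilon$.

The message $W$ is independent of $(\pi,Z')$ given $(\mu,\nu)$, and $\nu$ is a function of $Z'$. Hence
$$I(W;\pi\mid Z')\le I(W;\mu\mid\nu)\le \frac{CD}{C'Lr^2}\ln\Big(K+\frac{B'}D\Big).$$
Since $B\le r^L$ and $D\ge r^{-2L}$, the logarithm is at most $CLr\ln C'$. The right side is thus at most $D/r$ when $C'$ is large enough.

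**End.** After $3L$ rounds, the error is at most $CL^28^L\epsilon$, and $I(\theta;\pi\mid Z)\le r^{-2L}\le B^{-2}$. Replace $\theta$ by a fresh draw from its conditional law given $Z$. By Pinsker's inequality, this changes the joint law of $(\pi,Z,\theta)$ by at most $1/B$ in total variation. Errors of clipped estimates are at most $16B\epsilon$, so the expected error grows by at most $16\epsilon$. The resulting estimator uses only passive data and has Bayes risk at most $C9^L\epsilon$.

Each depth in each round costs at most $2B'$ labels. The total is at most
$$3L\cdot\log_2(4K)\cdot2B'\le CL^5r^5B,$$
and $r\le4(B\log_2\ell)^{1/L}$. So this design is contained in the harmonic design of order $M$. Letting $\epsilon\downarrow\rho_{\rm ad}(B)$ completes the proof. ∎

### 3.4 The harmonic shape is necessary

**Theorem 3.7 (Necessity).** *For every $k\ge1$ there are a label space of size at most $8k^2$ and a concave entropy $G:\Delta\mathcal Y\to[0,1]$ such that, for $\mathcal G=\{G\}$:*

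1. *$\rho_{\rm ad}(B)\le C\ln(2B)\sqrt{k\ln(2k)/B}$ for all $B$.*
2. *Every passive design in which at most $n$ instances receive more than $k$ labels has worst-case error at least $1/(32\sqrt{n+1})$.*

The proof is in Appendix A.6. Suppose that a design achieves error $F\cdot\rho_{\rm ad}(B)$ for all concave entropies on all label spaces. Then for every $k\le B$, it must give more than $k$ labels to at least $cB/(F^2k\ln^3(2B))-1$ instances. In particular, a design with a single snapshot size needs nearly $B^2$ labels to be universal.

**Remark 3.8 (Achieving versus auditing).** Theorem 3.1 has no analogue for testing whether a given predictor is calibrated. Take binary labels, a uniform cell marginal, and the predictor that outputs the equal mixture of the two deterministic distributions. Suppose that either this predictor is exactly calibrated, or each cell independently contains only one of the two distributions, chosen at random. An adaptive learner tells these cases apart with $O(1)$ labels from one cell. A passive learner must see two instances from the same cell, which takes $\Omega(\sqrt{|\mathcal V|})$ draws.

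## 4 Uncertainty decompositions

Now let $\mathcal G=\{G\}$, where $G:\Delta\mathcal Y\to\mathbb R$ is bounded and Borel. When $G$ is an entropy, the target $\mathbb E_\pi G(p)$ is the average aleatoric uncertainty. Consider the classical problem of estimating $G$ for a *single* distribution, and define
$$e_G(k)=\min_{\hat G}\ \sup_p\ \mathbb E_p\big|\hat G(y_1,\dots,y_k)-G(p)\big|,\qquad S_G(B)=\max_{0\le k\le B}\sqrt{k+1}\;e_G(k).$$

**Theorem 4.1 (Error for any entropy).** *For every $\mathcal Y$, every $G$ and every $B\ge1$,*
$$c\,\rho_{\rm harm}\big(\lceil B\ln(2B)\rceil\big)\ \le\ \frac{S_G(B)}{\sqrt B}\ \le\ C\,\rho_{\rm ad}(B).$$

Here the estimator is an explicit combination of estimators for a single distribution. To express the result in labels, let $n_G(\delta)=\min\{k:e_G(k)\le\delta\}$ and
$$Q_G(\epsilon)=\sup_{\delta\ge\epsilon}\ (\delta/\epsilon)^2\,n_G(\delta).$$

**Corollary 4.2 (Label complexity for any entropy).** *Every adaptive learner with error at most $c\epsilon$ needs at least $Q_G(\epsilon)$ labels. If $2\le Q_G(\epsilon)<\infty$, then a harmonic design achieves error $C\epsilon$ with $O\big(Q_G(\epsilon)\log^2Q_G(\epsilon)\big)$ labels.*

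Both results are proved in Appendix B. The formula has a direct reading: resolving differences of size $\delta$ between instances takes $n_G(\delta)$ labels each, and averaging those differences down to $\epsilon$ takes $(\delta/\epsilon)^2$ instances. The hardest scale $\delta$ determines the cost.

**Dependence on the label space.** For the Brier entropy and the 0–1 entropy $1-\max_yp_y$, the plug-in estimator gives $e_G(k)=O(1/\sqrt k)$. These cost $\tilde O(\epsilon^{-2})$ labels for every $\ell$.

For the Shannon entropy, the minimax mean squared error for one distribution has order $(\ell/(k\ln\ell))^2+(\ln^2\ell)/k$ once $k\ge C\ell/\ln\ell$ [WY16, JVHW15]. Combine this with (B.1) and the trivial bound $e_G\le\ln\ell$. For $B\ge C\ell/\ln\ell$ we get
$$c\ell/\ln\ell\le S_G(B)^2\le C\ell\ln\ell.$$
So for small $\epsilon$ the cost is $\ell/\epsilon^2$ up to logarithmic factors, however the labels are allocated.

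## 5 Conclusion

In the distribution-free setting, the tradeoff between instances and repeated labels has essentially one answer: spend equally on every scale of snapshot size. Such a dataset can be collected in one batch, before anyone has chosen a partition, an entropy or a notion of calibration. Its worst-case label complexity has the optimal exponent for each of these choices.

The result has two limitations. The estimator in Theorem 3.1 comes from the minimax theorem and need not be computationally efficient. The comparison is also between worst-case risks, so adaptivity can still help on favorable populations. We do not know whether the losses in Theorem 3.1 can be made polylogarithmic for all test families, as they are for a single entropy.

## A Proofs from Section 3

### A.1 Useful facts

We use the following minimax theorem [Fan53]. If $f(x,y)$ is convex and lower semicontinuous in $x$ on a compact convex set, and concave in $y$ on a convex set, then $\min_x\sup_yf=\sup_y\min_xf$.

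Expectations of vectors are taken coordinatewise. The first two facts below follow from Jensen's inequality.

- **(F1)** If $\hat X$ is $\mathcal F$-measurable, then $\mathbb E\|X-\mathbb E[X\mid\mathcal F]\|\le2\,\mathbb E\|X-\hat X\|$.
- **(F2)** Dropping terms from a sum of independent centered vectors does not increase its expected norm.
- **(F3)** Suppose a procedure adaptively reads the tapes of independent instances drawn from $\mu$. Given its coins and everything it has read, the instances are independent. Each has law $\mu_s$, where $s$ is its own revealed record.

Fact (F3) holds because, for fixed coins, a given transcript occurs exactly when every instance has the record shown in that transcript. This is a product event.

We also use four properties of $R_N$. The first three are the standard consequences of convexity, contraction and symmetrization.

- **(R1)** $R_N(P,w)$ is subadditive in $w$ and nonincreasing in $N$.
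- **(R2)** It does not increase if $w$ is multiplied by a $[0,1]$-valued function or replaced by a conditional expectation.
- **(R3)** $\mathbb E\|\frac1N\sum_iw(\xi_i)-\mathbb Ew\|\le2R_N(P,w)$. If $\mathbb Ew=0$, then also $R_N(P,w)\le2\,\mathbb E\|\frac1N\sum_iw(\xi_i)\|$.
- **(R4)** If $P\le2Q$ on $\{w\ne0\}$, then $R_N(P,w)\le2R_N(Q,w)$.

To prove (R4), keep a draw from $Q$ with probability $\frac12\,dP/dQ$ on $\{w\ne0\}$, and otherwise replace its value $w$ by zero. The resulting vector has the same law as when a draw from $P$ is kept with probability $1/2$. By the two parts of (R2), its Rademacher average is at most $R_N(Q,w)$ and at least $R_N(P,w)/2$.

### A.2 Proof of Lemma 3.3

Draw $J-1$ independent copies of $S$, and concatenate all $J$ lists into one list of length $n$. If $n=0$, output zero. Otherwise run $A$ on the uniform distribution over this list, whose cell marginal is known.

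When $A$ asks for an instance in cell $v$, choose a uniformly random member of the list in that cell. Answer each label request with a fresh label of the chosen member. Labels of members of the copies are simulated. Output $n$ times the estimate of $A$, minus the sum of $\delta_z$ over the copies.

The expected error is at most $\epsilon\,\mathbb En=J\epsilon\,\mathbb E|S|$. The $J$ lists are i.i.d. and are treated symmetrically, so the real list receives at most $B/J$ requests in expectation. ∎

### A.3 Proof of Lemma 3.4

**Part 1.** Draw $z_1,\dots,z_N$ independently from $\mu$. We construct sets $[N]=H_0\supseteq H_1\supseteq\dots\supseteq H_L$ such that $(H_1,\dots,H_t)$ is generated from the depth-$tk$ records with independent randomness, and
$$\mathbb E|H_t|\le Nr^{-t},\qquad \mathbb E\Big\|\sum_{i\in H_{t-1}\setminus H_t}\big(\delta_{z_i}-\mu_{s_i^{tk}}\big)\Big\|\le2N\epsilon.\tag{A.1}$$

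Suppose $H_1,\dots,H_{t-1}$ have been constructed. As a thought experiment, apply Lemma 3.3 to $(z_i)_{i\in H_{t-1}}$ with $J=r^{t-1}$, reading each tape from position $(t-1)k+1$. These labels are independent of $H_{t-1}$ given the instances, so the expected error is at most $N\epsilon$. Let $H$ be the set of instances that receive more than $k$ requests. Then
$$\mathbb E|H|\le\frac B{r^{t-1}(k+1)}\le Nr^{-t}.$$

Condition on the depth-$tk$ records, the earlier sets, the coins and all labels read. By (F3), the instances are independent, and each $i\notin H$ has law $\mu_{s_i^{tk}}$.

For a tuple of records $\mathbf s$ and a set $I$, let $\phi(\mathbf s,I)$ be the expected norm of $\sum_{i\in I}(\delta_{z_i'}-\mu_{s_i})$ for independent $z_i'\sim\mu_{s_i}$. Facts (F1) and (F2) give
$$\mathbb E\,\phi(\mathbf s^{tk},H_{t-1}\setminus H)\le2N\epsilon.$$
Now let $H_t$ be a fresh draw from the conditional law of $H$ given $(\mathbf s^{tk},H_1,\dots,H_{t-1})$. The second expectation in (A.1) equals $\mathbb E\,\phi(\mathbf s^{tk},H_{t-1}\setminus H_t)$, which is the quantity just bounded. This proves (A.1).

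Consider the estimate $\sum_t\sum_{i\in H_{t-1}\setminus H_t}\mu_{s_i^{tk}}$ of $\sum_i\delta_{z_i}$. It depends only on the depth-$Lk$ records and independent randomness. By (A.1), (3.1) and $r^L\ge B$, its expected error is at most $(2L+8)N\epsilon$. Applying (F1) and then (R3),
$$R_N(P_\mu,\delta_z-\mu_s)\le4(2L+8)\epsilon\le40L\epsilon.$$

**Part 2.** Let $m=(\mu+\nu)/2$ and $R=40L\epsilon$. Since $P_\mu,P_\nu\le2P_m$, Part 1 and (R4) give
$$R_N(P_\mu,\delta_z-m_s)\le2R,\qquad R_N(P_\nu,\delta_z-m_s)\le2R.$$
Conditioning on $s$ in the second bound gives $R_N(P_\nu,\nu_s-m_s)\le2R$. This function depends only on $s$, so we may apply (R2) and (R4) to the laws of $s$. We obtain
$$R_N\big(P_\mu,\ \mathbf 1[\mu(s)\le2\nu(s)]\,(\nu_s-m_s)\big)\le4R.$$
Finally, $\delta_z-\nu_s=(\delta_z-m_s)-(\nu_s-m_s)$, so (R1) and (R2) give the bound $6R$. ∎

### A.4 Proof of Lemma 3.5

Let $\Lambda_k^*=\max_{1\le i\le j\le k}\Lambda(v,y_i,\dots,y_j)$ be the largest log-likelihood ratio of a substring of the first $k$ labels. With $k$ ranging over $\{1,2,4,\dots,2K\}$, define
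$$\iota(z)=8\sum_k\frac{\mathbb E_z(\Lambda_k^*-u)^+}k.$$

**The average price.** Fix a starting position $i$ and a threshold $t$. The shortest substrings starting at $i$ with $\Lambda\ge t$ define disjoint events, and each satisfies $\nu(s)\le e^{-t}\mu(s)$. Summing over these substrings and over $i$ gives $P_\nu(\Lambda_k^*\ge t)\le ke^{-t}$. Integrating this tail bound,
$$\mathbb E_\nu\, e^{(\Lambda_k^*-u)^+/2}\le1+ke^{-u}.$$
The Donsker–Varadhan inequality $\mathbb E_\mu f\le\kappa_k+\ln\mathbb E_\nu e^f$ now gives $\mathbb E_\mu(\Lambda_k^*-u)^+\le2\kappa_k+2ke^{-u}$. The bound on $\mathbb E_\mu\iota$ follows.

**Stopping times.** Fix $z$, $\tau$ and $t>u$. All probabilities below are conditional on $z$. Let $T$ be the first $k$ with $\Lambda_k^*\ge t$, and let $b=\Pr(\Lambda(s^\tau)\ge t)$.

Run the stopping rule repeatedly on successive portions of the tape. Call a run a success if the string it reads has $\Lambda\ge t$. Halt after the first run that succeeds or that ends at position $K$ or later. Let $n\le K$ be the number of runs.

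There is at most one success, and a success implies $T\le2K$. The total length read is at least $\min(T,K)$. The runs are i.i.d., so Wald's identity gives
$$b\,\mathbb En\le\Pr(T\le2K),\qquad\mathbb E\tau\cdot\mathbb En\ge\mathbb E\min(T,K).$$

Let $\psi=\mathbb E[\mathbf 1[T\le2K]/T]$. We claim that $\Pr(T\le2K)\le4\psi\,\mathbb E\min(T,K)$. There are two cases.

- If $\Pr(T\le K)\le1/2$, then $\mathbb E\min(T,K)\ge K/2$, while $\Pr(T\le2K)\le2K\psi$.
- Otherwise, Cauchy–Schwarz gives $1/4\le\Pr(T\le K)^2\le\psi\,\mathbb E\min(T,K)$.

Hence $b\le4\psi\,\mathbb E\tau$. Rounding $T$ up to a power of two gives $\psi\le2\sum_k\Pr(\Lambda_k^*\ge t)/k$. Therefore
$$\Pr(\Lambda(s^\tau)\ge t)\le8\,\mathbb E\tau\sum_k\frac{\Pr(\Lambda_k^*\ge t)}k.$$
Integrating over $t>u$ completes the proof. ∎

### A.5 Proof of Proposition 3.6

**Step 1: a multilevel decomposition.** Let $j_*\le L+1$ be the least $j$ with $r^j\ge rB$. Set $k_0=0$, and $k_j=Lr^j$ for $j\ge1$. Set $N_j=\lceil rB/r^j\rceil$ for $j\ge0$. Then $N_{j_*}=1$, and for $1\le j\le j_*$,
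$$N_{j-1}k_j\le2Lr^2B,\qquad k_j+B\le K.\tag{A.2}$$

Fix $(\mu,\nu)$, and draw an instance and its tape from $P_\mu$. Its *alarm level* $a$ is the least $j\in\{1,\dots,j_*\}$ with $\mu(s^{k_j})>2\nu(s^{k_j})$. If there is no such $j$, set $a=\infty$.

Splitting according to the value of $a$ shows that $P_\nu(a\le j)\le P_\mu(a\le j)/2$. By the log-sum inequality, any event with probabilities $x$ and $y$ under two laws forces their divergence to be at least $x\ln(x/y)-x+y$. For $y\le x/2$, this is at least $(\ln2-\frac12)x$. Thus
$$P_\mu(a\le j)\le6\,\mathrm{KL}(\mu^{k_j}\|\nu^{k_j}).\tag{A.3}$$

Define $U_j=\delta_z$ if $a\le j$, and $U_j=\nu_{s^{k_j}}$ otherwise. The cell marginals agree, so $\mathbb E_\mu U_0=\nu$. For every $j\ge0$, the event $a>j$ implies $\mu(s^{k_j})\le2\nu(s^{k_j})$. Lemma 3.4 and (R2) therefore give
$$R_N(P_\mu,\delta_z-U_j)\le240L\epsilon\qquad\text{for }N\ge N_j.$$

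This has two consequences. Taking $j=j_*$ and $N=1$ gives $\|\mu-\mathbb E_\mu U_{j_*}\|\le240L\epsilon$. Also, let $\bar U_j$ be the average of $N_{j-1}$ independent copies of $U_j-U_{j-1}$. By (R1) and (R3), its expected distance from its mean is at most $960L\epsilon$. Telescoping,
$$\mathbb E\Big\|\nu+\sum_{j=1}^{j_*}\bar U_j-\mu\Big\|\le CL^2\epsilon.\tag{A.4}$$

It remains to communicate each $\bar U_j$. Note that
$$U_j-U_{j-1}=\mathbf 1[a>j]\,\nu_{s^{k_j}}-\mathbf 1[a\ge j]\,\nu_{s^{k_{j-1}}}+\mathbf 1[a=j]\,\delta_z.\tag{A.5}$$

**Step 2: the message.** From now on, expectations include the randomness of $(\mu,\nu)$. Let $u=\ln(2+1/\lambda)$ and $\alpha=e^{-u}\le\min(1/2,\lambda)$. The price $\iota$ from Lemma 3.5 satisfies
$$\mathbb E\,\iota(z)\le\bar\lambda:=32\lambda\log_2(4K).$$

Fix a level $j$, and draw its $N=N_{j-1}$ instances. Assign each instance with $a=j$ to a class. Its class is the least $h\in\{1,\dots,L\}$ with $\iota(z)\le\bar\lambda r^h$, or $L+1$ if there is no such $h$. By Markov's inequality, class $h$ has expected size at most $Nr^{1-h}$.

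For each $h\le L$, apply Lemma 3.3 to the list of instances in class $h$. Use the unconditional law of that list and $J=r^{h-1}$, and read the tapes from position $k_j+1$. This estimates the sum of $\delta_z$ over the class with expected error at most $N\epsilon$. It reads at most $Br^{1-h}$ labels in expectation. Class $L+1$ is ignored, which by (3.1) adds expected error at most $8N\epsilon$.

The message $W_j$ contains the coins of these procedures and two items for each instance $i$:

- a tag $g_i$, which is "$a>j$", "$a<j$", or the class of the instance;
- its record $s_i^{\tau_i}$, where $\tau_i\ge k_j$ is the total depth read.

By (A.5), the pair $(W_j,\nu)$ determines $\bar U_j$ up to expected error $(L+8)\epsilon$. Let $W=(W_1,\dots,W_{j_*})$, with the levels sampled independently given $(\mu,\nu)$. Together with (A.4), this proves the error bound.

**Step 3: the information in the message.** Let $q$ give probability $1-\alpha$ to the tag "$a>j$", and probability $\alpha/(L+2)$ to each other tag. Define a reference law $Q_j$ for $W_j$ as follows. Draw the tags independently from $q$, draw the cells and tapes independently from $P_\nu$, and run the same procedures. This law depends only on $\nu$, so
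$$I(\mu;W\mid\nu)\le\sum_j\mathbb E\,\mathrm{KL}\big(P_{W_j\mid\mu,\nu}\,\|\,Q_j\big).$$

For fixed coins, a feasible message occurs exactly when each instance has the stated tag and record. Its true probability is therefore at most $\prod_i\mu(s_i^{\tau_i})$. Its reference probability is $\prod_iq(g_i)\,\nu(s_i^{\tau_i})$. Hence
$$\mathbb E\,\mathrm{KL}\big(P_{W_j\mid\mu,\nu}\,\|\,Q_j\big)\le\sum_{i=1}^N\mathbb E\Big[\ln\frac1{q(g_i)}+\Lambda(s_i^{\tau_i})\Big].\tag{A.6}$$

By (A.3), each tag contributes at most $2\lambda+6\lambda k_j(u+\ln(L+2))$.

An instance is read beyond depth $k_j$ only if $a=j$, and in that case $\Lambda(s^{k_j})>0$. So in all cases,
$$\Lambda(s_i^{\tau_i})\le\Lambda(s_i^{k_j})+u\,\mathbf 1[a_i=j]+\big(\Lambda(s_i^{\tau_i})-u\big)^+.$$
The first two terms have total expectation at most $\lambda k_j(1+6u)$.

For the third term, condition on $\mu$, $\nu$, $z_i$, the coins, and the other instances and their tapes. The tag $g_i$ is then determined by the first $k_j$ labels of tape $i$. So $\tau_i$ is a stopping time of that tape, and $\tau_i\le K$ by (A.2). Lemma 3.5 gives
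$$\sum_i\mathbb E\big(\Lambda(s_i^{\tau_i})-u\big)^+\le\sum_i\mathbb E[\iota(z_i)\tau_i]\le\bar\lambda Nk_j+\sum_{h=1}^L\bar\lambda r^h\cdot Br^{1-h}=\bar\lambda\,(Nk_j+LrB).$$

By (A.2), the right side of (A.6) is thus at most $C\lambda Lr^2B\ln(K+1/\lambda)$. Summing over at most $L+1$ levels proves the information bound. ∎

### A.6 Proof of Theorem 3.7

Choose a prime $q\in[2k,4k]$ and a set $E\subseteq\mathbb F_q$ of size $2k$. Let $\mathcal Y=E\times\mathbb F_q$, and define
$$G(p)=1-\max_{\deg f<k}\ p\big(\{(x,f(x)):x\in E\}\big).$$
This is a minimum of affine functions, so it is concave.

**Part 1.** The maximum ranges over $q^k$ events. By Hoeffding's maximal inequality, the plug-in estimator from $j\ge1$ labels has expected error at most $\sqrt{\ln(2q^k)/(2j)}$. Thus $S_G\le C\sqrt{k\ln(2k)}$ at every budget. Apply the first inequality of Theorem 4.1 with a budget of order $B/\ln^2(2B)$, chosen so that the harmonic design uses at most $B$ labels. For bounded $B$ the claim is trivial.

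**Part 2.** Use a single cell, and let $f$ be a uniformly random polynomial of degree less than $k$. Under $m_0$, the distribution $p$ is uniform on the graph of $f$, so $G(p)=0$. Under $m_1$, it is uniform on the graph of $x^k+f$, so $G(p)=1/2$. The values of $f$ at any $k$ distinct points are independent and uniform. Hence $m_0^k=m_1^k$.

Let $\eta=1/(8\sqrt{n+1})$ and $\pi_\pm=(\frac12\mp\eta)m_0+(\frac12\pm\eta)m_1$. The two targets differ by $\eta$. Records of depth at most $k$ have the same law under both populations. Each deeper record contributes divergence at most
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\eta)\,\|\,\mathrm{Ber}(\tfrac12-\eta)\big)\le\tfrac{64}3\eta^2.$$
The total divergence is at most $1/3$, so the total variation distance is at most $1/2$. Every estimator therefore has expected error at least $\eta/4$ on one of the two populations. ∎

## B Proofs from Section 4

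Write $S=S_G(B)$. The median of three numbers $X_1,X_2,X_3$ has square at most $|X_1X_2|+|X_1X_3|+|X_2X_3|$. Let $\hat G_k$ be the median of three independent optimal estimates, each using $\lfloor k/3\rfloor$ labels. Applying the inequality to their errors gives, for $0\le k\le B$,
$$\sup_p\ \mathbb E_p\big(\hat G_k-G(p)\big)^2\le3\,e_G(\lfloor k/3\rfloor)^2\le\frac{9S^2}{k+1}.\tag{B.1}$$

### B.1 Proof of Theorem 4.1

**Upper bound.** Let $M=\lceil B\ln(2B)\rceil\ge B$. Set $k_{-1}=0$, and $k_j=2^j$ for $0\le j\le\lfloor\log_2B\rfloor$. In the harmonic design, the first $n_j=\lfloor M/2^j\rfloor$ instances each have at least $k_j$ labels. Use the estimate
$$\hat G_0+\sum_{j\ge0}\frac1{n_j}\sum_{i\le n_j}\Big(\hat G_{k_j}(s_i^{k_j})-\hat G_{k_{j-1}}(s_i^{k_{j-1}})\Big).$$
Its mean telescopes to the mean of the deepest estimator. By (B.1), its bias is at most $CS/\sqrt B$.

The total contribution of instance $i$ has $L^2$ norm at most
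$$\sum_{j:\ 2^j\le\min(B,M/i)}\frac{CS\,2^{-j/2}}{n_j}\le\frac{CS}M\sqrt{\min(B,M/i)}.$$
The instances are independent. So the variance is at most
$$\frac{CS^2}{M^2}\sum_{i\le M}\min(B,M/i)\le\frac{CS^2\ln(2B)}M\le\frac{CS^2}B.$$

**Lower bound.** Assume $S>0$. Let $k$ attain the maximum in the definition of $S$, and put $e=e_G(k)=S/\sqrt{k+1}$. By the minimax theorem, there is a population $m$ on one cell under which every estimator of $G(p)$ from $k$ labels has expected error at least $e/2$.

Draw $N=\lceil576B/(k+1)\rceil$ independent instances from $m$. Let $b_i$ be the posterior mean absolute deviation of $G(p_i)$ from its posterior mean, given the depth-$k$ record. Then $\mathbb Eb_i\ge e/2$. The posterior mean minimizes squared error, so (B.1) gives $\mathbb Eb_i^2\le9e^2$.

Suppose an adaptive learner has budget $B$ and error $\epsilon$. By Lemma 3.3 with $J=1$, we can estimate $\sum_iG(p_i)$ with expected error $N\epsilon$ using at most $B$ labels. Let $H$ be the set of instances read beyond depth $k$. Then $|H|\le N/576$, and Cauchy–Schwarz gives
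$$\mathbb E\sum_{i\notin H}b_i\ \ge\ \frac{Ne}2-\sqrt{\frac N{576}}\cdot\sqrt{9Ne^2}\ =\ \frac{3Ne}8.$$

For at most $N$ independent centered variables $X_i$, symmetrization, Jensen's inequality and Khintchine's inequality give
$$\mathbb E\Big|\sum_iX_i\Big|\ge c\Big(\sum_i(\mathbb E|X_i|)^2\Big)^{1/2}\ge\frac c{\sqrt N}\sum_i\mathbb E|X_i|.$$
Condition on the depth-$k$ records, the coins and the transcript. By (F3), we may apply this inequality to the centered values $G(p_i)$ for $i\notin H$, whose mean absolute values are the $b_i$. Facts (F1) and (F2) then give $2N\epsilon\ge c\sqrt N\,e$. Since $N\le578B/(k+1)$, we conclude that $\epsilon\ge cS/\sqrt B$. ∎

### B.2 Proof of Corollary 4.2

Suppose an adaptive learner with budget $B$ has error at most $c\epsilon$. For small enough $c$, Theorem 4.1 gives $S_G(B)\le\epsilon\sqrt B$. In particular $e_G(B)\le\epsilon$, so $n_G(\delta)\le B$ for all $\delta\ge\epsilon$. If $n=n_G(\delta)\ge1$, then $e_G(n-1)>\delta$, and therefore $n\delta^2\le\epsilon^2B$. Hence $Q_G(\epsilon)\le B$.

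Conversely, let $B=\lceil Q_G(\epsilon)\rceil$ and $k\le B$. If $e_G(k)\le\epsilon$, then $(k+1)e_G(k)^2\le2B\epsilon^2$. Otherwise, $n_G(\delta)\ge k+1$ for all $\delta\in[\epsilon,e_G(k))$, which gives $(k+1)e_G(k)^2\le B\epsilon^2$. Thus $S_G(B)\le\epsilon\sqrt{2B}$. By Theorem 4.1, the harmonic design of order $\lceil B\ln(2B)\rceil$ achieves error $C\epsilon$, and it uses $O(B\log^2B)$ labels. ∎
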